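\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Cl}{\mathsf{C}}

\title{The Exact Complexity of the Generalized Skew Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the arithmetic complexity of the doubly-reduced $k$-Spectrum, the graph embedding of \citet{bellante}. Their algorithm takes $O(d^{k-1}n^3+d^kn^2)$ operations on $n$ nodes and $d$ orbits. For fixed $d$, we show that the complexity is $\Theta(n^2)$ when $k=3$, and that it equals the complexity of $n\times n$ matrix multiplication, up to constant factors, at every other order. The lower bound is unconditional. Our algorithm also lowers the dependence on $d$ in both terms, exploits sparsity, and extends past the limit $k\le 9$. We then remove the heuristic reductions: the full $k$-Spectrum costs a constant number of square matrix products for $k\le5$, and a constant number of $n^2\times n$ by $n\times n$ products for $k\le9$.
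\end{abstract}

\section{Introduction}
A graph embedding should not depend on how the nodes are numbered. Harmonic analysis provides a systematic source of such embeddings. A graph defines a function on the symmetric group, renumbering the nodes translates this function, and its correlations do not change. \citet{kondor} used the triple correlation to define the Skew Spectrum, which they compute in $O(n^6)$ operations, or in $O(n^3)$ after discarding part of it.

\citet{bellante} extended the construction to correlations of any order $k$ and to graphs carrying $d$ kinds of data, called \emph{orbits}. Their $k$-Spectrum is indexed by $O(n^{2(k-2)})$ lists of permutations, so they apply two reductions to it. Their main theorem computes the remaining \emph{doubly-reduced $k$-Spectrum}, for $3\le k\le9$, in $O(d^{k-1}n^3+d^kn^2)$ operations. We know of no later improvement and of no lower bound. Two questions remain:
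\begin{quote}
\emph{What is the true cost of the doubly-reduced $k$-Spectrum?}

\emph{How much of the discarded information can be kept at that cost?}
\end{quote}

We make three contributions, summarized in Table~\ref{tab}.
\begin{enumerate}
\item \emph{A faster algorithm.} We replace $n^3$ by the cost $\MM(n)$ of matrix multiplication, and lower the dependence on $d$ in both terms (Theorem~\ref{thm:main}).
\item \emph{A matching lower bound.} At every order $k\ge4$, any arithmetic circuit needs $\Omega(\MM(n))$ gates, already on undirected graphs with one orbit (Theorem~\ref{thm:lower}).
\item \emph{Spectra without reductions.} For fixed $d$, the same cost suffices for the full spectrum up to order $5$ and for the reduced spectrum up to order $6$. We characterize the cost of the full spectrum at orders $6$ and $7$, and bound it up to order $9$ (Theorem~\ref{thm:full}).
\end{enumerate}
The proofs draw on established methods from subgraph counting and algebraic complexity, which we discuss in Section~\ref{sec:related}.

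\begin{table}[t]
\centering
\caption{Cost for a fixed number of orbits. Recent bounds give $\MM(n)\le n^{9/4+o(1)}$ and $\MM(n^2,n,n)\le n^{25/8+o(1)}$. The cost $\Cl(n)$ of the weighted $4$-clique sum is $O(\MM(n^2,n,n))$. See Section~\ref{sec:circuits}.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Invariant & Order & Stated in \citet{bellante} & This paper\\
\midrule
Doubly-reduced & $3$ & $O(n^3)$ & $\Theta(n^2)$\\
Doubly-reduced & $4$--$9$ & $O(n^3)$ & $\Theta(\MM(n))$\\
Full & $3$ & $O(n^6)$ & $\Theta(\MM(n))$\\
Full & $4,5$ & $O(n^{2k-4})$ lists & $\Theta(\MM(n))$\\
Full & $6,7$ & $O(n^{2k-4})$ lists & $\Theta(\Cl(n))$\\
Full & $8,9$ & $O(n^{2k-4})$ lists & $O(\MM(n^2,n,n))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
We first recall the invariants and fix the model of computation.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\E$ for a uniform average, and $\circ$ for the entrywise product. The $n\times n$ matrix $K$ has zeros on the diagonal and ones elsewhere. The order $k$ is fixed, implicit constants may depend on it, and $n\ge 2k$.

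\subsection{Graphs as functions on $\Sn$}
Let $H=\mathbb{S}_{n-2}$ be the subgroup fixing $n-1$ and $n$. A function $f=(f_1,\dots,f_d):\Sn/H\to\C^d$ corresponds to $d$ matrices $A^{(1)},\dots,A^{(d)}$ with zero diagonal, through
\[
f_i(x)=A^{(i)}_{x(n),x(n-1)}.
\]
There are seven double cosets of $H$. We use the same representatives $\gamma_1,\dots,\gamma_7$ as \citet{bellante}. Put
\[
(u,v,w,z)=\bigl(x(n),x(n-1),x(n-2),x(n-3)\bigr).
\]
For a single orbit with matrix $A$, the representatives select the following entries:
\begin{equation}\label{eq:table}
\begin{array}{clc}
t&\gamma_t&f(x\gamma_t)\\ \hline
1&()&A_{uv}\\
2&(n-1,n)&A_{vu}\\
3&(n-2,n-1)&A_{uw}\\
4&(n-2,n)&A_{wv}\\
5&(n-2,n-1,n)&A_{wu}\\
6&(n-2,n,n-1)&A_{vw}\\
7&(n-3,n-1)(n-2,n)&A_{wz}
\end{array}
\end{equation}

\subsection{The $k$-Spectra}
Let $\rho$ be an irreducible representation in Young's orthogonal form. The Fourier transform is $\hat f(\rho)=\E_x f(x)\rho(x)$. The matrix $\tau(\rho)=\E_{h\in H}\rho(h)$ is a diagonal projection. By the branching rule, its rank is $1,2,1,1$ for the partitions $(n)$, $(n-1,1)$, $(n-2,2)$, $(n-2,1,1)$, and zero otherwise. In particular, the transform of a function on $\Sn/H$ has $O(n^2)$ non-zero scalars, in fixed positions.

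\begin{definition}[$k$-Spectra]
For $G=(g_1,\dots,g_{k-2})\in\Sn^{k-2}$ and $I=(i_1,\dots,i_k)\in[d]^k$, let
\[
r(x)=f_{i_{k-1}}(x)\prod_{l=1}^{k-2}f_{i_l}(xg_l),
\qquad s(x)=\E_{h\in H}\,r(xh),
\]
so that $\hat s(\rho)=\hat r(\rho)\tau(\rho)$. The \emph{$k$-correlation} has the values $\E_x r(x)f_{i_k}(xg)$, for $g\in\Sn$. The \emph{full $k$-Spectrum} consists of the blocks $\hat r(\rho)^{\top}\hat f_{i_k}(\rho)$, and the \emph{reduced $k$-Spectrum} of the blocks $\hat s(\rho)^{\top}\hat f_{i_k}(\rho)$. The \emph{doubly-reduced $k$-Spectrum} keeps the reduced blocks for which $G$ lists a $(k-2)$-element subset of $\{\gamma_1,\dots,\gamma_7\}$.
\end{definition}

The original definition writes an adjoint in place of the transpose. The two agree on real weights. For complex weights, our algorithms give the adjoint version when run on the $2d$ orbits $f_i,\overline{f_i}$.

\begin{theorem}[\citealp{bellante}]\label{thm:old}
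The doubly-reduced $k$-Spectrum of $f:\Sn/H\to\C^d$ can be computed in $O(d^{k-1}n^3+d^kn^2)$ operations.
\end{theorem}

\subsection{Arithmetic circuits and matrix multiplication}\label{sec:circuits}
We count additions, subtractions and multiplications over $\C$, with constants available for free. Let $\MM(a,b,c)$ be the size of the smallest circuit multiplying an $a\times b$ matrix by a $b\times c$ matrix. Put $\MM(n)=\MM(n,n,n)$, and let $\omega$ be its exponent. Throughout, $\theta\in[2,3]$ is any fixed number with $\MM(n)=O(n^\theta)$.

We use two standard facts. First, $\MM(n)\ge n^\omega/2$, because the rank of the matrix multiplication tensor lies between $n^\omega$ and $2\MM(n)$ \citep[Chapters 14--15]{bcs}. Second, if a polynomial has a circuit of size $L$, then all its first partial derivatives together have one of size $O(L)$ \citep{baur}.

We also write $\Cl(n)$ for the circuit size of the \emph{$4$-clique sum}
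\[
\sum_{v_1,\dots,v_4\in[n]}\ \prod_{1\le a<b\le4}X^{ab}_{v_av_b}
\]
of six arbitrary $n\times n$ matrices.

\paragraph{Numerical values.}
A recent preprint proves $\omega\le9/4$ over $\C$ \citep{openai}. \citet[Theorem 4.10]{zhou} bounds by $2^{q^2/4}$ the asymptotic rank of the graph tensor of the complete graph on $q$ vertices, with dimension $2$ on each edge. For $q=5$, grouping the vertices as $1+2+2$ gives the matrix multiplication tensor $\langle16,4,4\rangle$, so $\MM(n^2,n,n)\le n^{25/8+o(1)}$. Our theorems do not depend on these two preprints, which serve only to evaluate the bounds.

\section{Spectra without Fourier transforms}
The cubic term in Theorem~\ref{thm:old} has two sources: the Fourier transforms and the precomputation of $s$. We treat them in turn.

For a single orbit $f$ with matrix $A$, define $L_tf(x)=\E_{h\in H}f(xh\gamma_t)$. This is again a function on $\Sn/H$, and we denote its matrix by $L_tA$. Let $a_u$ and $b_u$ be the row and column sums of $A$, and let $\sigma$ be the sum of all entries. By (\ref{eq:table}), for $u\ne v$,
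\begin{equation}\label{eq:L}
\begin{gathered}
(L_1A)_{uv}=A_{uv},\qquad (L_2A)_{uv}=A_{vu},\\
(L_3A)_{uv}=\frac{a_u-A_{uv}}{n-2},\qquad (L_4A)_{uv}=\frac{b_v-A_{uv}}{n-2},\\
(L_5A)_{uv}=\frac{b_u-A_{vu}}{n-2},\qquad (L_6A)_{uv}=\frac{a_v-A_{vu}}{n-2},\\
(L_7A)_{uv}=\frac{\sigma-a_u-a_v-b_u-b_v+A_{uv}+A_{vu}}{(n-2)(n-3)}.
\end{gathered}
\end{equation}
All seven matrices take $O(n^2)$ operations.

\begin{lemma}[Seven inner products]\label{lem:seven}
For any $G$ and $I$, put $c_t=\E_x\,s(x)\,L_tf_{i_k}(x)$. Then
\begin{equation}\label{eq:seven}
\hat s(\rho)^{\top}\hat f_{i_k}(\rho)=\sum_{t=1}^7\frac{N_t}{n(n-1)}\,c_t\;\tau(\rho)\rho(\gamma_t)\tau(\rho),
\end{equation}
where $N_1=N_2=1$, $N_3=\dots=N_6=n-2$ and $N_7=(n-2)(n-3)$.
\end{lemma}
\begin{proof}
Let $c(g)=\E_x s(x)f_{i_k}(xg)$. Since $\rho$ is orthogonal,
\begin{equation}\label{eq:conv}
\hat s(\rho)^{\top}\hat f_{i_k}(\rho)=\E_{x,y}\,s(x)f_{i_k}(y)\rho(x^{-1}y)=\E_g\,c(g)\rho(g).
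\end{equation}
Both $s$ and $f_{i_k}$ are invariant under right multiplication by $H$. Hence $c$ is constant on each double coset, and $c(\gamma_t)=\E_hc(h\gamma_t)=c_t$. The double coset $H\gamma_tH$ contains $N_t$ of the $n(n-1)$ left cosets of $H$. The average of $\rho$ over it is $\tau(\rho)\rho(\gamma_t)\tau(\rho)$.
\end{proof}

Across all $\rho$, the right side of (\ref{eq:seven}) has $1+4+1+1=7$ positions that can be non-zero. It is therefore a fixed $7\times7$ matrix applied to $(c_1,\dots,c_7)$. That matrix is also cheap to find. Each $\gamma_t$ is a product of at most six adjacent transpositions, and each of these has at most two non-zero entries per column in Young's orthogonal form.

We turn to $s$. Suppose that every $g_l$ is one of the seven representatives, with repetitions allowed. Let $B^t$ be the entrywise product of the matrices $A^{(i_l)}$ with $g_l=\gamma_t$, and let $B^t=K$ if there are none. Set
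\[
X=B^3\circ(B^5)^{\top},\qquad Y=B^4\circ(B^6)^{\top},\qquad Z=B^7,
\]
and let $D$ be the diagonal matrix of the row sums of $Z$.

\begin{lemma}[Three matrix products]\label{lem:three}
The matrix of $s$ is
\[
\frac{A^{(i_{k-1})}\circ B^1\circ(B^2)^{\top}\circ Q}{(n-2)(n-3)},
\]
where
\begin{equation}\label{eq:Q}
Q=XDY-(X\circ Z^{\top})\,Y-X\,(Z\circ Y).
\end{equation}
\end{lemma}
\begin{proof}
As $h$ ranges over $H$, the pair $(w,z)=(xh(n-2),xh(n-3))$ is uniform among ordered pairs of distinct nodes outside $\{u,v\}$. By (\ref{eq:table}),
\[
s(x)=\frac{A^{(i_{k-1})}_{uv}B^1_{uv}B^2_{vu}}{(n-2)(n-3)}
\sum_{w\notin\{u,v\}}X_{uw}Y_{wv}\sum_{z\notin\{u,v,w\}}Z_{wz}.
\]
Since $Z_{ww}=0$, the inner sum is $D_{ww}-Z_{wu}-Z_{wv}$. Since $X$ and $Y$ have zero diagonal, we may then let $w$ range over all of $[n]$. The three resulting sums are the $(u,v)$ entries of the three terms of (\ref{eq:Q}).
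\end{proof}

\section{Computation and complexity}
Algorithm~\ref{alg} combines the two lemmas. It shares each matrix $Q$ among all the orbit indices that do not affect it. It then obtains the inner products for all $d^k$ index lists from a single rectangular product.

\begin{algorithm}[t]
\caption{Doubly-reduced $k$-Spectrum by matrix products}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} matrices $A^{(1)},\dots,A^{(d)}$ with zero diagonal
\STATE For $t\in[7]$, form $R_t[(u,v),(i,j)]=A^{(i)}_{uv}\,(L_tA^{(j)})_{uv}$
\FOR{each list $G$}
\STATE Compute $Q$ by (\ref{eq:Q}) for each choice of the $i_l$ with $g_l\in\{\gamma_3,\dots,\gamma_7\}$
\STATE Form $P[(i_1,\dots,i_{k-2}),(u,v)]=B^1_{uv}B^2_{vu}Q_{uv}$
\STATE For $t\in[7]$, read all values $c_t$ from $PR_t/\bigl(n(n-1)(n-2)(n-3)\bigr)$
\STATE For each $I\in[d]^k$, output the seven scalars of (\ref{eq:seven})
\ENDFOR
\end{algorithmic}
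\end{algorithm}

\begin{theorem}[Doubly-reduced $k$-Spectrum]\label{thm:main}
Let $f:\Sn/H\to\C^d$, $\mu=\min(d,n)$ and $\kappa=\min(k-2,5)$. The doubly-reduced $k$-Spectrum of $f$ can be computed in
\[
O\!\left(\frac{d^3n^2}{\mu^{3-\theta}}\right)\ \text{operations for }k=3,
\qquad
O\!\left(d^{\kappa}\,\MM(n)+\frac{d^kn^2}{\mu^{6-2\theta}}\right)\ \text{for }4\le k\le9.
\]
If the lists $G$ may repeat representatives, the second bound holds for every fixed $k\ge4$, with $\kappa=k-2$.
\end{theorem}

For $d\le n$ and $\theta$ close to $9/4$, the second bound reads $(d^\kappa n^{9/4}+d^{k-3/2}n^2)\,n^{o(1)}$. Even schoolbook multiplication improves Theorem~\ref{thm:old}: the cubic term disappears at $k=3$, and drops from $d^8n^3$ to $d^5n^3$ at $k=9$.

\begin{corollary}[Sparse graphs]\label{cor:sparse}
Fix $d$, and suppose that all orbits are supported on a graph with $m$ edges. Then the doubly-reduced $k$-Spectrum takes $O(n+m^{2\theta/(\theta+1)})$ operations, and $O(n+m)$ when $k=3$.
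\end{corollary}

On dense graphs, the dependence on $n$ cannot be improved.

\begin{theorem}[Optimality]\label{thm:lower}
Let $4\le k\le9$. Every circuit computing the doubly-reduced $k$-Spectrum has $\Omega(\MM(n))$ gates, even if $d=1$ and the input matrix is symmetric. With $d$ arbitrary orbits, it has $\Omega\bigl((dn^2)^{\omega/2}+d^k\bigr)$ gates. For $k=3$, it has $\Omega(n^2)$ gates.
\end{theorem}

The proof, in Appendix~\ref{apx:lower}, recovers a general matrix product from one scalar of the spectrum. For fixed $d$, the complexity is thus $\Theta(n^2)$ at order $3$ and $\Theta(\MM(n))$ at orders $4$ to $9$.

\subsection{Complexity analysis}
We prove Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}. Lemmas~\ref{lem:seven} and~\ref{lem:three} show that Algorithm~\ref{alg} is correct. There are $O(1)$ lists $G$, so it suffices to bound the work for one.

\paragraph{The matrices $Q$.}
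At most $\kappa$ positions of $G$ hold one of $\gamma_3,\dots,\gamma_7$. Hence there are at most $d^\kappa$ matrices $Q$, each costing $O(\MM(n))$. If $k=3$, at least two of $X,Y,Z$ equal $K$, and then every term of (\ref{eq:Q}) has $K$ as its first or last factor. A product with $K$ needs only row or column sums, so in this case all the matrices $Q$ cost $O(dn^2)$.

\paragraph{The inner products.}
The matrix $P$ has size $d^{k-2}\times n^2$, and $R_t$ has size $n^2\times d^2$. Forming them takes $O((d^{k-2}+d^2)n^2)$ operations. If $b$ is at most each of the three dimensions, splitting into $b\times b$ blocks computes $PR_t$ in $O(d^kn^2b^{\theta-3})$ operations. We take $b=\mu$ for $k=3$ and $b=\mu^2$ for $k\ge4$. Since $\theta\ge2$, this term also covers the cost of forming the factors and the $O(d^k)$ operations spent on (\ref{eq:seven}). This proves Theorem~\ref{thm:main}.

\paragraph{Sparse inputs.}
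The function $s$ vanishes off the edges, so we need $Q_{uv}$ and $(L_tA)_{uv}$ only on edges. By (\ref{eq:L}), the latter take $O(n+m)$ operations. Each term of (\ref{eq:Q}) has the form $UD'V$, where $D'$ is diagonal and each of $U,V$ is either $K$ or supported on the edges. If $U=K$, then
\[
(UD'V)_{uv}=\sum_wD'_{ww}V_{wv}-D'_{uu}V_{uv},
\]
and all required entries take $O(n+m)$ operations. The case $V=K$ is symmetric. This settles $k=3$.

Otherwise only triangles contribute, and we use the degree split of \citet{ayz}. Triangles with a node of degree at most $\Delta$ are handled by scanning the $O(m\Delta)$ pairs of edges at such nodes. At most $2m/\Delta$ nodes have larger degree, and one dense product handles the triangles among them in $O((m/\Delta)^\theta)$ operations. Taking $\Delta=m^{(\theta-1)/(\theta+1)}$ proves Corollary~\ref{cor:sparse}.

\section{Spectra without reductions}
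The full spectrum has a growing number of blocks, but they carry only $O(d^k)$ numbers. A \emph{pattern} $F$ is a loopless directed multigraph with $k$ numbered edges and no isolated vertices. For $I\in[d]^k$, define
\[
\operatorname{inj}(F,I)=\sum_{\varphi:V(F)\hookrightarrow[n]}\ \prod_{l=1}^kA^{(i_l)}_{\varphi(p_l),\varphi(q_l)},
\]
where $(p_l,q_l)$ is the $l$th edge. Up to renaming vertices there are $O(1)$ patterns. We call the list of all these sums the \emph{pattern table}.

\begin{lemma}[Pattern table]\label{lem:table}
Each value of the $k$-correlation is a fixed non-zero multiple of an entry of the pattern table, and every entry occurs in this way. Each scalar of the full $k$-Spectrum is a linear combination of $O(1)$ entries, with coefficients independent of $f$. Conversely, each entry can be recovered from the full $k$-Spectrum in $O(n^2)$ operations.
\end{lemma}
\begin{proof}
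Put $g_{k-1}=()$ and $g_k=g$, and let $F$ have the edges $(g_l(n),g_l(n-1))$. A uniform permutation restricts to a uniform injection of $V(F)$, so
\[
\E_x\,r(x)f_{i_k}(xg)=\frac{(n-|V(F)|)!}{n!}\operatorname{inj}(F,I).
\]
Every pattern arises because $n\ge2k$. The calculation (\ref{eq:conv}), with $r$ in place of $s$, shows that the blocks for $G$ and $I$ form the Fourier transform of this function of $g$. This gives the second claim. The function is defined on $\Sn/H$, so its transform has $O(n^2)$ non-zero scalars. Fourier inversion at one point gives the third claim.
\end{proof}

Accordingly, \emph{computing} a full or reduced spectrum will mean computing a table of $O(d^k)$ numbers, such that each scalar of the spectrum is a fixed linear combination of $O(1)$ of them. For the original Skew Spectrum, which uses only seven lists, all blocks can then be written out in $O(n^2)$ further operations.

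\begin{theorem}[Full and reduced $k$-Spectra]\label{thm:full}
The full $k$-Spectrum of $f:\Sn/H\to\C^d$ can be computed with the following numbers of operations:
\begin{enumerate}
\item $O(d^k\,\MM(n))$ for $3\le k\le5$;
\item $O(d^k\,\Cl(n))$ for $k=6,7$;
\item $O(d^k\,\MM(n^2,n,n))$ for every $k\le9$.
\end{enumerate}
For fixed $d$, the first two bounds are optimal up to constant factors. For the reduced $k$-Spectrum, the three upper bounds hold for $k\le6$, $k\le8$ and $k\le10$, respectively.
\end{theorem}

The claims about the full spectrum are proved in Appendix~\ref{apx:full}. To see why the reduced spectrum gains one order, note that $L_tf_{i_k}$ is invariant under right multiplication by $H$. Therefore
\[
c_t=\E_x\,r(x)\,L_tf_{i_k}(x).
\]
This is a correlation of order $k-1$ in which $f_{i_{k-1}}$ is replaced by the pointwise product $f_{i_{k-1}}\cdot L_tf_{i_k}$. Appendix~\ref{apx:full} evaluates all patterns for any given list of matrices. Applying it at order $k-1$ for each $I$ and $t$, and then using Lemma~\ref{lem:seven}, proves the last claim.

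\section{Relationship to subgraph counting}\label{sec:related}
Counting triangles by matrix multiplication goes back to \citet{itai}, and \citet{eisenbrand} used rectangular products for $4$-cliques. Lemma~\ref{lem:three} shows that the sum over a third node, which \citet{bellante} tabulate in their precomputation, has the same form as a triangle count.

The upper bounds of Theorem~\ref{thm:full} apply the method of \citet{cdm}. Following Lov\'asz, they convert subgraph counts into homomorphism counts, and they evaluate patterns of treewidth at most two by matrix multiplication. Once Lemma~\ref{lem:table} is in place, the first upper bound is a weighted, directed version of their result. Plain variable elimination, as applied to invariant polynomials by \citet{hao}, would cost $O(n^3)$ up to order $5$ and $O(n^4)$ up to order $9$.

For large $k$, the same translation gives the exponent $0.174k+o(k)$ of \citet{cdm}. That exponent comes from a width bound for sparse graphs; see \citet{gaspers} for recent progress on such bounds. We claim no improvement in that regime.

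\section{Conclusion}
For a fixed number of orbits, the doubly-reduced $k$-Spectrum takes time linear in the input at order $3$, and is equivalent to matrix multiplication at every higher order. The second reduction saves at most a constant factor up to order $6$, and the two reductions together save at most a constant factor at orders $4$ and $5$. These statements concern asymptotic operation counts, and we have not run experiments.

\paragraph{Future directions.}
Two gaps remain. (1) When $d$ grows with $n$, the bounds of Theorems~\ref{thm:main} and~\ref{thm:lower} do not match. (2) We have not determined the complexity of the full spectrum from order $8$ on.

\appendix

\section{Recovering a matrix product from the spectrum}\label{apx:lower}
We prove Theorem~\ref{thm:lower}. We will extract coefficients by interpolation: if a polynomial has bounded degree in a bounded number of auxiliary variables, each coefficient in those variables is a fixed linear combination of $O(1)$ evaluations.

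\paragraph{Reading the input.}
Take $d=1$. The block at the trivial representation is the scalar $(\E_xr(x))(\E_xf(x))$. It is a non-zero invariant polynomial of degree $k$ with non-negative coefficients. It therefore depends on every off-diagonal entry of $A$, also when $A$ is symmetric. Any circuit for it has size $L=\Omega(n^2)$. This proves the claim for $k=3$, and lets us absorb $O(n^2)$ extra operations below.

\paragraph{One undirected orbit.}
Let $k\ge4$ and choose a list $G$ containing $\gamma_3$ and $\gamma_4$. For symmetric $A$, (\ref{eq:table}) shows that the trivial block is a non-zero constant times
\[
\Phi(A)=\Bigl(\sum_{u,v,w,z\text{ distinct}}A_{uv}^{\,a}A_{uw}^{\,b}A_{vw}^{\,c}A_{wz}^{\,e}\Bigr)\Bigl(\sum_{u\ne v}A_{uv}\Bigr),
\]
with $a,b,c\ge1$ and $e\in\{0,1\}$.

Put $N=\lfloor n/6\rfloor$ and take three disjoint sets $U,V,W$ of $N$ nodes. Given $N\times N$ matrices $X,Y,Z$ of variables, assign the weights
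\[
1+t_1X_{pq},\qquad 1+t_2Y_{qr},\qquad 1+t_3Z_{rp}
\]
to the edges $pq$, $qr$, $rp$, for $p\in U$, $q\in V$, $r\in W$. Attach to each of these $3N$ nodes its own leaf, by an edge of weight $\lambda$. All other weights are zero.

In the first factor of $\Phi$, a non-zero term requires $u,v,w$ to form a triangle. No leaf lies in a triangle, so these nodes lie one in each of $U,V,W$. The sum over $z$ equals $n-3$ if $e=0$. It equals $\lambda$ plus terms free of $\lambda$ if $e=1$. The second factor of $\Phi$ is $6N\lambda$ plus terms free of $\lambda$. Hence the coefficient of $\lambda^{e+1}$ in $\Phi$ is a non-zero constant times
\[
\sum_{u,v,w\in U\cup V\cup W}A_{uv}^{\,a}A_{uw}^{\,b}A_{vw}^{\,c}.
\]
Each triangle $pqr$ appears in six orders, and each order contributes $abc\,X_{pq}Y_{qr}Z_{rp}$ to the coefficient of $t_1t_2t_3$. The coefficient of $\lambda^{e+1}t_1t_2t_3$ in $\Phi$ is thus a non-zero multiple of $\operatorname{tr}(XYZ)$.

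By interpolation, $\operatorname{tr}(XYZ)$ has a circuit of size $O(L)$. Its partial derivatives with respect to $Z$ are the entries of $XY$, so the theorem of Baur and Strassen gives $\MM(N)=O(L)$. Block multiplication gives $\MM(n)=O(\MM(N))$, and therefore $L=\Omega(\MM(n))$.

\paragraph{Many orbits.}
Trivial blocks whose index lists differ as multisets are non-zero polynomials of degree $k$ with different multidegrees. They must be computed at different gates, so $L\ge d^k/k!$.

For $d\le3$, the bound $\Omega((dn^2)^{\omega/2})$ follows from the case of one orbit. For $d\ge4$, put $\delta=\lfloor\sqrt{(d-1)/3}\rfloor$ and $N=\lfloor n/3\rfloor$, and again take disjoint sets $U,V,W$ of $N$ nodes. Split three $\delta N\times\delta N$ matrices $P,X,Y$ into $N\times N$ blocks. Use each block $P^{ij}$ as an orbit supported on $U\times V$, each $X^{il}$ as one on $U\times W$, and each $Y^{lj}$ as one on $W\times V$. Use $K$ as one more orbit.

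Put $P^{ij}$ in position $k-1$ of $I$, put $X^{il}$ and $Y^{lj}$ in the positions of $\gamma_3$ and $\gamma_4$, and put $K$ in all other positions. The trivial block is then
\[
\frac{1}{n(n-1)(n-2)}\sum_{u,v,w}P^{ij}_{uv}X^{il}_{uw}Y^{lj}_{wv}.
\]
Adding these $\delta^3=O(L)$ outputs gives a non-zero multiple of $\operatorname{tr}(P^{\top}XY)$. Differentiating with respect to $P$ yields
\[
L=\Omega(\MM(\delta N))=\Omega\bigl((dn^2)^{\omega/2}\bigr).\qquad\qed
\]

\section{Patterns with at most nine edges}\label{apx:full}
We prove the claims of Theorem~\ref{thm:full} about the full spectrum.

\subsection{Upper bounds}
Fix $I$, and define $\hom(F,I)$ like $\operatorname{inj}(F,I)$ but summing over all maps $V(F)\to[n]$. Grouping maps by their fibers gives
\[
\hom(F,I)=\sum_{\pi}\operatorname{inj}(F/\pi,I),
\]
where $\pi$ ranges over the partitions of $V(F)$. Quotients with a loop contribute zero, since the matrices have zero diagonal. The system is unitriangular when patterns are ordered by their number of vertices. It therefore suffices to evaluate $O(1)$ sums $\hom(F,I)$, each with $k$ edges.

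We allow an arbitrary matrix on each edge and a weight vector on each vertex. Directions no longer matter, since reversing an edge transposes its matrix. The following steps preserve the sum and never increase the number of edges:
\begin{enumerate}
\item Merge parallel edges by an entrywise product.
\item Replace an isolated vertex by the sum of its weights.
\item Absorb a vertex of degree one into the weights of its neighbor, by a matrix--vector product.
\item Replace a vertex of degree two with distinct neighbors by an edge, using one matrix product.
\end{enumerate}
After $O(\MM(n))$ operations, we are left with a scalar times the sum for a simple graph $F'$ that is empty or has minimum degree at least three. In the latter case $F'$ has at least four vertices and at least $3|V(F')|/2$ edges.

\paragraph{Orders up to $5$.} The graph $F'$ is empty, which proves the first bound.

\paragraph{Orders $6$ and $7$.} A non-empty $F'$ is a $4$-clique. Absorbing the vertex weights into incident matrices leaves a $4$-clique sum. Moreover $\MM(n)=O(\Cl(n))$: setting the three matrices at one vertex to all ones gives $n$ times the trace of a product of three matrices, and we differentiate as before. This proves the second bound.

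\paragraph{Orders up to $9$.} A non-empty $F'$ has four, five or six vertices. With five, its complement is a non-empty matching, so two non-adjacent vertices are both joined to the other three. With six, it is cubic, and hence is the complete bipartite graph on $3+3$ vertices or the triangular prism.

A vertex $y$ of degree three, with weight vector $\eta$ and incident matrices $U,V,W$, can be summed out into the table
\[
T(a,b,c)=\sum_y\bigl(\eta_yU_{ay}V_{by}\bigr)W_{yc}.
\]
This is a product of an $n^2\times n$ matrix and an $n\times n$ matrix. In every case except the prism, $F'$ has three vertices such that all the others are pairwise non-adjacent and joined to those three. We sum out the others, multiply their tables by the remaining factors, and add up the $n^3$ values.

For the prism, call the triangles $a_1a_2a_3$ and $b_1b_2b_3$, with $a_i$ joined to $b_i$. Summing out $a_1$ gives a table on $(a_2,b_1,a_3)$. We multiply it by the matrix of $a_2a_3$ and the weights of $a_3$, and then sum out $a_3$ against the matrix of $a_3b_3$. This is another $n^2\times n$ by $n\times n$ product, and it gives a table on $(a_2,b_1,b_3)$. Summing out $b_2$ gives a second table on the same triple, and we finish as before. Since $\MM(n^2,n,n)\ge n^3$, the total is $O(\MM(n^2,n,n))$. This proves the third bound.

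\subsection{Lower bounds}
Take $d=1$, and suppose that a circuit of size $L$ computes the full $k$-Spectrum. Its trivial block is the one considered in Appendix~\ref{apx:lower}, so $L=\Omega(n^2)$. By Lemma~\ref{lem:table}, every entry of the pattern table then has a circuit of size $O(L)$.

Let $j=3$ if $k\le5$, and $j=4$ if $k\in\{6,7\}$. Let $F$ be an oriented $j$-clique in which one edge has multiplicity $e=k-\binom j2+1$. Take disjoint sets $V_1,\dots,V_j$ of $N=\lfloor n/j\rfloor$ nodes. For $a<b$, give the pair $p\in V_a$, $q\in V_b$ the symmetric weight $1+t_{ab}X^{ab}_{pq}$, and set all other weights to zero. An injection contributes only if it selects one node from each set. The coefficient of $\prod_{a<b}t_{ab}$ in $\operatorname{inj}(F,I)$ is therefore
\[
j!\,e\sum_{v_1\in V_1,\dots,v_j\in V_j}\ \prod_{a<b}X^{ab}_{v_av_b}.
\]
For $j=3$, interpolation and differentiation give $\MM(N)=O(L)$. For $j=4$, interpolation gives $\Cl(N)=O(L)$. Splitting each index range into $O(1)$ blocks shows that $\MM(n)=O(\MM(N))$ and $\Cl(n)=O(\Cl(N))$, which completes the proof. \qed

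\end{document}
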